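# Polynomially many extra ranks do not close the gap of the $r*$ relaxation for non-negative approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r*$ relaxation of Grussler, Rantzer and Giselsson gives a lower bound on the squared Frobenius error of a non-negative rank-$r$ approximation. We ask how closely this bound can be met if the approximation may have a larger rank $s$.

With one extra rank, it can always be met within a factor $r+2$. Our main result is that, in the worst case over matrices of all sizes, no polynomial increase of the rank does essentially better: for fixed $A$ and $r<s\le r^A$, the worst-case factor is of order $r$. It remains at least $\sqrt r$ for $r<s\le \exp(c\sqrt r)$, and it is at most $9$ for $s\ge(2r)^{Cr}$, where $c,C>0$ are absolute constants. A rank exponential in a power of $r$ is therefore necessary and sufficient for a bounded factor.

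**Key words.** Low-rank approximation, non-negative matrices, duality gap, $k$-support norm, rounding

## 1. Introduction.

A truncated singular value decomposition (SVD) of a non-negative matrix may have negative entries. Excluding them makes low-rank approximation difficult. The resulting problem is commonly treated by alternating projections (see [4, 14]), and it is strongly NP-hard already for rank two, where it coincides with non-negative matrix factorization (see [15]).

Grussler, Rantzer and Giselsson [8], continuing [7], replace the cost and the rank constraint by their convex envelope and keep the convex constraint unchanged. Related relaxations are studied in [1, 3, 6]. The outcome is a semi-definite program whose value bounds the optimal error from below. The bound is exact if the program has a solution of rank at most $r$, and it is numerically exact for every rank in the image compression example of [8]. When there is a duality gap, the relaxed solution has a larger rank, and [8] discusses trading rank against cost. This raises the question of how much rank has to be given up before the lower bound can be met, at least up to a constant factor.

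In this work, we show that the price is exponential in a power of $r$. The first extra rank brings the error within a factor $r+2$ of the bound. In the worst case, the next $r^{100}$ ranks improve this by no more than a constant factor. We are not aware of earlier dimension-independent bounds of either kind. Known lower bounds on the non-negative rank (see e.g. [10]) do not apply, because they concern non-negative factors, whereas here only the product must be non-negative.

The main step is a construction that hides the graph of nearby points in a Boolean cube of arbitrarily high dimension inside the zero pattern of a low-rank integer matrix. It builds on an idea of Hatami, Hosseini and Lovett [9], namely that combinatorial rectangles cannot distinguish suitable nearby values of an integer inner product.

The paper is organized as follows. Section 2 contains the notation and the results. The upper bounds are derived in Section 3. Section 4 reduces the lower bound to a one-sided approximation problem, for which hard instances are constructed in Section 5. Open questions are discussed in Section 6, and the technical estimates are proven in the appendix.

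## 2. Background.

Inequalities between matrices are element-wise, and logarithms are natural. The singular values $\sigma_1(M)\ge\sigma_2(M)\ge\dots$ are continued by zeros, and $\operatorname{svd}_r(M)$ is a truncation of an SVD after $r$ terms. As in [8], let

$$\|M\|_r:=\Big(\sum_{i\le r}\sigma_i^2(M)\Big)^{1/2},$$

and let $\|\cdot\|_{r*}$ be the dual norm. In particular, $\|\cdot\|_1$ is the **spectral norm** and $\|\cdot\|_{1*}$ is the **nuclear norm**. By [8, Lemma 1],

$$V_r(M):=\|M\|_{r*}^2-\|M\|_F^2\ge0,$$

with equality if and only if $\operatorname{rank}(M)\le r$. Consequently,

$$\langle Y,X\rangle\le\|Y\|_s\|X\|_F\qquad\text{if }\operatorname{rank}(X)\le s. \tag{1}$$

Further, let $\delta_r(M):=\sum_{i>r}\sigma_i(M)$. By Mirsky's theorem, this is the nuclear norm distance from $M$ to the matrices of rank at most $r$. The letter $C$ denotes absolute constants, which may change from line to line.

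### 2.1. Statements.

We consider the following problem and its relaxation.

**Problem 1.** Given $N\ge0$ and $s\in\mathbb N$, determine

$$p_s(N):=\min\{\|N-X\|_F^2:\ X\ge0,\ \operatorname{rank}(X)\le s\}.$$

**Problem 2.** Given $N\ge0$ and $r\in\mathbb N$, determine

$$d_r(N):=\min_{M\ge0}\big[\|N-M\|_F^2+V_r(M)\big].$$

Up to a factor $\frac12$, Problem 2 is the convex problem (B) of [8] for the non-negativity constraint. We have $d_r(N)\le p_r(N)$, and $d_r(N)>0$ if $\operatorname{rank}(N)>r$. The quantity of interest is

$$\Gamma(r,s):=\sup\Big\{\frac{p_s(N)}{d_r(N)}:\ N\ge0,\ \operatorname{rank}(N)>r\Big\},$$

where $N$ may have any size.

**Theorem 1.** *Let $r\ge1$. Then*

*i. $\Gamma(r,s)\le r+2$ for all $s>r$.*

*ii. $\Gamma(r,s)\le9$ for all $s\ge(2r)^{Cr}$, where $C$ is an absolute constant.*

**Theorem 2.** *There is an absolute constant $c\in(0,\frac13)$ with the following property. Let $r<s\le\exp(c\sqrt r)$ and*

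$$\mu:=\frac{\log s}{\log(\sqrt r/\log s)}.$$

*Then there is a matrix $N\ge0$ such that*

$$\delta_r(N)\le2,\qquad d_r(N)\le\frac8r,\qquad p_s(N)\ge\frac{8c}{\mu}.$$

*In particular, $\Gamma(r,s)\ge cr/\mu\ge\sqrt r$.*

For polynomial $s$, the two theorems match up to a constant.

**Corollary 1.** *Let $A>1$, let $r$ be sufficiently large in terms of $A$, and let $r<s\le r^A$. Then*

$$\frac{c}{4A}\,r\le\Gamma(r,s)\le r+2
\qquad\text{and}\qquad
\frac{c}{2A}\le\sup_{N\ge0,\ \operatorname{rank}(N)>r}\frac{p_s(N)}{\delta_r(N)^2}\le4 .$$

The second statement does not involve the relaxation. Without the sign constraint, the squared error at rank $s$ is at most $\sigma_{s+1}(N)\delta_r(N)\le\delta_r(N)^2/(s-r)$. Under non-negativity, this decay is lost throughout the polynomial range.

The cost in Problem 2 is the largest convex minorizer of $\|N-M\|_F^2$ restricted to rank at most $r$ (see [8, Theorem 1]). Any other convex minorizer, minimized over $M\ge0$, gives a value of at most $d_r(N)$. Hence, no other relaxation of this form avoids Theorem 2.

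## 3. Rounding the $r*$ approach.

Throughout this section, $M=\sum_l\sigma_lu_lv_l^T$ is an SVD of a non-negative matrix, and

$$T:=M-\operatorname{svd}_r(M),\qquad \delta:=\delta_r(M).$$

**Lemma 1.** *It holds that $V_r(M)\ge\|T\|_F^2+\delta^2/r$.*

**Proof.** Let $Y:=\sum_l(\sigma_l+\tau)u_lv_l^T$ with $\tau:=\delta/r$. Then

$$\|M\|_{r*}^2\ge2\langle M,Y\rangle-\|Y\|_r^2\ge\|M\|_F^2+\|T\|_F^2+2\tau\delta-r\tau^2. \qquad\square$$

Define non-negative vectors $a$ and $b$ by

$$a_i^2:=\sum_{l>r}\sigma_l(u_l)_i^2,\qquad b_j^2:=\sum_{l>r}\sigma_l(v_l)_j^2 .$$

Then $\sum_ia_i^2=\sum_jb_j^2=\delta$, and the Cauchy–Schwarz inequality gives $|T_{ij}|\le a_ib_j$.

If $M$ solves Problem 2 and $\|M-X\|_F^2\le\alpha V_r(M)$, then the triangle and Cauchy–Schwarz inequalities yield

$$\|N-X\|_F^2\le(1+\alpha)\,d_r(N). \tag{2}$$

### 3.1. One extra rank.

**Proof of Theorem 1 i.** The matrix $X:=\operatorname{svd}_r(M)+ab^T$ has rank at most $r+1$ and satisfies $X\ge M\ge0$. By Lemma 1,

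$$\|M-X\|_F^2\le(\|T\|_F+\delta)^2\le(r+1)V_r(M). \tag{3}$$

The claim follows from (2). $\square$

### 3.2. Exponentially many extra ranks.

An affine function is said to *cut* a simplex if it takes both positive and negative values on it. The following is an instance of Clarkson's sampling method [5]. Since we need the dependence on the dimension, a proof is given in Subsection A.2.

**Lemma 2.** *Consider a finite subset of $\mathbb R^r$ and a finitely supported random affine function on $\mathbb R^r$. The subset can be covered by at most $(2r)^{Cr}$ simplices, each of which is cut with probability at most $r^{-2}$.*

**Proof of Theorem 1 ii.** We may assume that $\delta>0$. Rows with $a_i=0$ and columns with $b_j=0$ are already non-negative in $\operatorname{svd}_r(M)$ and are left unchanged. For the remaining indices, choose $x_i,y_j\in\mathbb R^r$ such that

$$h_{ij}:=-\frac{\operatorname{svd}_r(M)_{ij}}{a_ib_j}=\langle x_i,y_j\rangle .$$

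Since $M\ge0$, we have $h_{ij}\le T_{ij}/(a_ib_j)\le1$.

Apply Lemma 2 to the points $x_i$ and the function $x\mapsto\langle x,y_j\rangle-l/r$. Here $j$ is drawn with probability $b_j^2/\delta$, and $l$ is independent and uniform in $\{1,\dots,r\}$. Assign each $i$ to one simplex containing $x_i$. Call $j$ *exceptional* for $i$ if this simplex is cut for some $l$. For each $i$, the exceptional $j$ have total probability at most $1/r$.

Let $e_{ij}\in[0,1]$ be the maximum of zero and all $h_{i'j}$ with $i'$ assigned to the same simplex as $i$. If $j$ is not exceptional for $i$, then

$$e_{ij}\le\max\{h_{ij},0\}+1/r,$$

because otherwise some $l/r$ would lie strictly between $h_{ij}$ and one of these $h_{i'j}$. Therefore, $E_{ij}:=a_ib_je_{ij}$ satisfies

$$\|E\|_F\le\|T\|_F+\delta/r+\delta/\sqrt r .$$

The rank of $E$ is at most the number of simplices, and $X:=\operatorname{svd}_r(M)+E\ge0$. Finally,

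$$\|M-X\|_F^2\le(2\|T\|_F+2\delta/\sqrt r)^2\le8V_r(M),$$

and (2) applies. $\square$

## 4. One-sided approximation.

Next we show that non-negativity can impose an arbitrary element-wise lower bound $H$ of small rank. The relaxation is estimated by Maurey's sampling argument (see [13], and [2] for unbiased low-rank approximation). A heavily weighted pivot and its Schur complement are also used in [15]. Here, an indefinite block pivot allows $H$ to have entries of both signs.

**Proposition 1.** *Let $H\le T$ be real matrices, $h:=2\operatorname{rank}(H)+2$ and $h<r\le s$. Then there are matrices $N_t\ge0$, $t>0$, with*

$$\delta_r(N_t)\le\|T\|_{1*},\qquad d_r(N_t)\le\frac{\|T\|_{1*}^2}{r-h},$$

$$\liminf_{t\to\infty}p_s(N_t)\ge\inf\{\|E-T\|_F^2:\ E\ge H,\ \operatorname{rank}(E)\le s\}.$$

**Proof.** Add a large multiple of the all-ones vector to each vector of a basis of the range of $H$. Together with the all-ones vector, this gives a matrix $W\ge0$ with $h/2$ columns whose range contains that of $H$. Thus $H=W(Y_1-Y_2)$ for some $Y_1,Y_2\ge0$. Define

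$$N_t:=\begin{pmatrix}0&t^2I&tY_1\\ t^2I&t^2I&tY_2\\ tW&0&T-H\end{pmatrix}\ge0$$

and notice that

$$\begin{pmatrix}W&0\end{pmatrix}\begin{pmatrix}0&I\\I&I\end{pmatrix}^{-1}\begin{pmatrix}Y_1\\Y_2\end{pmatrix}=W(Y_2-Y_1)=-H. \tag{4}$$

Replacing $T$ by zero in $N_t$ therefore leaves a matrix of rank $h$. This proves the bound on $\delta_r(N_t)$.

For the second bound, we may assume that $T\ne0$, with SVD $T=\sum_l\sigma_lu_lv_l^T$. Draw the matrix $\|T\|_{1*}u_lv_l^T$ with probability $\sigma_l/\|T\|_{1*}$, and let $\hat T$ be the average of $r-h$ independent draws. Replacing $T$ by $\hat T$ in $N_t$ gives a random matrix $\hat N$ with mean $N_t$ and rank at most $r$. By convexity,

$$\|N_t\|_{r*}^2\le\mathbb E\|\hat N\|_F^2=\|N_t\|_F^2+\mathbb E\|\hat T-T\|_F^2\le\|N_t\|_F^2+\frac{\|T\|_{1*}^2}{r-h}.$$

The bound on $d_r(N_t)$ follows by choosing $M=N_t$ in Problem 2.

For the last claim, assume that the lower limit is finite and consider minimizers $X$ of Problem 1 along a sequence that attains it. Then $X-N_t$ is bounded. Partition $X$ with a leading block $X_{11}$ of size $h\times h$. Along a subsequence, $X_{22}\to\bar X\ge0$. For large $t$, the block $X_{11}$ is invertible, and (4) gives

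$$X_{22}-X_{21}X_{11}^{-1}X_{12}\to\bar X+H=:E .$$

These Schur complements have rank at most $s-h$, and so does $E$. Moreover, $E\ge H$ and

$$\|E-T\|_F^2=\lim\|X_{22}-(T-H)\|_F^2\le\liminf_{t\to\infty}p_s(N_t).\qquad\square$$

## 5. The construction.

In view of Proposition 1, we need a low-rank matrix $H$ that lies below some $T$ of bounded nuclear norm, but below no matrix of rank at most $s$ that is close to $T$.

It is convenient to normalize as follows. A *kernel* on a finite set $\mathcal X$ is a function $E$ on $\mathcal X\times\mathcal X$, and all its norms are those of the matrix $E/|\mathcal X|$. The inner product of two real kernels is then the mean of their product. If $S,S'\subset\mathcal X$ have densities $\alpha,\alpha'$, then the indicator of $S\times S'$ has rank at most one and Frobenius norm $\sqrt{\alpha\alpha'}$.

### 5.1. Level sets of the inner product.

Let $D\ge12$ be even, $\mathcal I:=\{-n,\dots,n\}$ and $w:=2n+1$. For $z\in\mathbb Z$, let $\pi_z$ be the probability that $\langle x,y\rangle=z$ for independent uniform $x,y\in\mathcal I^D$. Define kernels on $\mathcal I^D$ by

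$$\Lambda_z(x,y):=\begin{cases}1/\pi_0,&\langle x,y\rangle=z,\\0,&\text{otherwise.}\end{cases}$$

In particular, $\Lambda_0$ is non-negative and has mean one. The following two properties are proven in Subsection A.4. The constants $c_0\in(0,1)$ and $n_0$ are absolute.

**Lemma 3.** *Let $n\ge n_0$ and let $R\ge20$ be an integer. If $R!$ divides $z$ and $|z|\le w^2/R^2$, then*

$$\|\Lambda_z-\Lambda_0\|_1\le C\sqrt D/R .$$

**Lemma 4.** *Let $s\ge D$ and $m\ge1$ be integers such that*

$$\Big(\frac{12\log s}{c_0D}\Big)^m\le s^{-2}. \tag{5}$$

*Then $\|\Lambda_0\|_s\le Cm^{1/4}$ for all sufficiently large $n$.*

### 5.2. Hiding a cube in a zero pattern.

**Proposition 2.** *Let $D\ge12$ be even, and let $s\ge D$ and $m\ge1$ be integers satisfying (5). Then there are real kernels $F$ and $T$ on a finite set such that*

*i. $F$ is integer-valued and $\operatorname{rank}(F)\le2D+1$.*

*ii. $\|T\|_{1*}\le2$, $|T|\le2$ everywhere, and $T\ge1$ wherever $F=0$.*

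*iii. If $\operatorname{rank}(E)\le s$ and $E\ge1$ wherever $F=0$, then $\|E-T\|_F^2\ge1/(Cm)$.*

**Proof.** *Step 1: Parameters.* Let $\Lambda:=\Lambda_0\otimes\Lambda_0$, which is a kernel on $\mathcal I^{2D}$. Its $s$ largest singular values are products of two of the $s$ largest singular values of $\Lambda_0$. By Lemma 4, there is a number $\nu=C\sqrt m\ge1$ such that

$$\|\Lambda\|_1\le\|\Lambda\|_s\le\|\Lambda_0\|_s^2\le\nu \tag{6}$$

for all large $n$. Set

$$\gamma:=(10\nu)^{-2},\qquad B:=(2\sqrt s/\gamma)^{1/2}.$$

Partition the Euclidean ball of radius $B$ in $\mathbb R^s$ into $Q<\infty$ sets of diameter at most $1/(4B)$, which we call *colors*. Let $\beta:=\gamma/(2Q)$ and fix an integer

$$L\ge\max\{32\log(1/\beta),\,400\nu^2\}.$$

None of these parameters depends on $n$, which will be chosen last.

Call $a,b\in\{\pm1\}^L$ *adjacent* if $\langle a,b\rangle\ge L/2$, i.e. if their Hamming distance is at most $L/4$. By Proposition A.2, any two subsets of $\{\pm1\}^L$ of density at least $\beta$ contain an adjacent pair, with one point from each.

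*Step 2: The kernels.* We encode adjacency in one digit of a product of two integers, as in the classical Kronecker substitution. Let $Z:=2^L$ and let $\iota:\{\pm1\}^L\to\{1,\dots,Z\}$ be a bijection. For a large integer $R\ge\max\{D,20\}$, put

$$q:=R!,\qquad n:=q^Z/D,$$

$$u(a):=q^{2\iota(a)},\qquad v(b):=\sum_{a'\text{ not adjacent to }b}q^{2(Z-\iota(a'))}.$$

The product $u(a)v(b)$ is a sum of distinct even powers of $q$ with exponents between $2$ and $4Z-2$. The exponent $2Z$ occurs if and only if $a$ and $b$ are not adjacent. Hence,

$$u(a)v(b)=z+\chi\,q^{2Z}+z'q^{2Z+1}, \tag{7}$$

where $\chi=0$ for adjacent pairs and $\chi=1$ otherwise. The integers $z=z(a,b)$ and $z'=z'(a,b)$ are multiples of $q$, and

$$0\le z,z'\le2q^{2Z-2}\le\frac{D^2w^2}{2q^2}\le\frac{w^2}{R^2}.$$

By Lemma 3 and (6),

$$\varepsilon:=\max_{a,b}\|\Lambda_{z(a,b)}\otimes\Lambda_{z'(a,b)}-\Lambda\|_1\to0\qquad\text{as }R\to\infty .$$

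We fix $R$ so large that (6) holds and

$$4^LQ^2\varepsilon\,(B^2+1)\le\tfrac1{10}. \tag{8}$$

The underlying set is $\mathcal X:=\{\pm1\}^L\times\mathcal I^{2D}$. Rows are written as $(a,\xi)$ with $\xi=(x,x')$, and columns as $(b,\zeta)$ with $\zeta=(y,y')$. Define

$$F:=u(a)v(b)-\langle x,y\rangle-q^{2Z+1}\langle x',y'\rangle,\qquad T:=\frac2L\langle a,b\rangle .$$

Property i. is immediate. The non-zero singular values of $T$ are $L$ copies of $2/L$, so

$$\|T\|_{1*}=2,\qquad\|T\|_F=2/\sqrt L\le1/(10\nu). \tag{9}$$

If $a$ and $b$ are not adjacent, then (7) shows that $F$ is congruent to $z+q^{2Z}-\langle x,y\rangle$ modulo $q^{2Z+1}$. Since $|\langle x,y\rangle|\le Dn^2=q^{2Z}/D$, this number lies strictly between $0$ and $q^{2Z+1}$. Thus $F\ne0$, which proves ii.

If $a$ and $b$ are adjacent, then (7) gives

$$(\Lambda_z\otimes\Lambda_{z'})(\xi,\zeta)\ne0\ \Longrightarrow\ F((a,\xi),(b,\zeta))=0. \tag{10}$$

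*Step 3: Coloring a low-rank kernel.* Let $E$ be as in iii. We will show that

$$\|E\|_F\ge\frac3{10\nu}. \tag{11}$$

Together with (9), this gives $\|E-T\|_F\ge1/(5\nu)$ and proves iii. We may assume that $\|E\|_F\le1$.

An SVD gives $E(\rho,\rho')=\langle\phi(\rho),\psi(\rho')\rangle$ with $\phi,\psi:\mathcal X\to\mathbb R^s$, where both $|\phi|^2$ and $|\psi|^2$ have mean $\|E\|_{1*}\le\sqrt s$. A row $\rho$ with $|\phi(\rho)|\le B$ receives the color containing $\phi(\rho)$. Columns are colored by $\psi$ in the same way. By Markov's inequality, the uncolored rows have density at most $\gamma/2$, and so do the uncolored columns.

Call a pair of colors $(i,j)$ *low* if $E<1$ at all entries with row color $i$ and column color $j$. Any two entries with the same pair of colors differ by at most $2B/(4B)=\frac12$. Hence, if $(i,j)$ is not low, all its entries are at least $\frac12$.

Discard a row $(a,\xi)$ if it is uncolored, or if the set of $a'$ for which $(a',\xi)$ has the same color has density less than $\beta$. The discarded rows have density at most $\gamma/2+Q\beta=\gamma$. Discard columns by the same rule. Let $E'$ be obtained from $E$ by setting the discarded rows and columns to zero. Then

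$$\operatorname{rank}(E')\le s,\qquad\|E'\|_F\le\|E\|_F,\qquad|E'|\le B^2 .$$

*Step 4: Testing against $\Lambda$.* Let $\mathbb P$ be the probability measure on $\mathcal X\times\mathcal X$ whose density with respect to the uniform measure is

$$\hat\Lambda((a,\xi),(b,\zeta)):=\Lambda(\xi,\zeta).$$

The kernels $\hat\Lambda$ and $\Lambda$ have the same non-zero singular values. By (6), the row is discarded with $\mathbb P$-probability at most $\nu\sqrt\gamma=\frac1{10}$, and the same holds for the column.

Call $(\xi,\zeta)$ *faulty* if there are adjacent $a,b$ such that the colors of the row $(a,\xi)$ and the column $(b,\zeta)$ form a low pair. To bound the probability of this event, fix adjacent $a,b$ and a low pair $(i,j)$, and let

$$S:=\{\xi:\text{row }(a,\xi)\text{ has color }i\},\qquad S':=\{\zeta:\text{column }(b,\zeta)\text{ has color }j\}.$$

At the corresponding entries $E<1$, and therefore $F\ne0$. By (10), the kernel $\Lambda_z\otimes\Lambda_{z'}$ vanishes on $S\times S'$. Consequently,

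$$\mathbb P\big((\xi,\zeta)\in S\times S'\big)=\langle\Lambda-\Lambda_z\otimes\Lambda_{z'},\mathbf 1_{S\times S'}\rangle\le\varepsilon .$$

Summing over $a,b,i,j$ shows that $(\xi,\zeta)$ is faulty with probability $f\le4^LQ^2\varepsilon$.

Now let $(a,\xi)$ and $(b,\zeta)$ be a retained row and column with colors $i$ and $j$. By the discarding rule and the choice of $L$, there are adjacent $a',b'$ such that $(a',\xi)$ has color $i$ and $(b',\zeta)$ has color $j$. If $(\xi,\zeta)$ is not faulty, then $(i,j)$ is not low, and so $E'((a,\xi),(b,\zeta))\ge\frac12$. With (8), we obtain

$$\langle\hat\Lambda,E'\rangle\ge\tfrac12\big(\tfrac8{10}-f\big)-B^2f\ge\tfrac3{10}.$$

On the other hand, (1) and (6) give $\langle\hat\Lambda,E'\rangle\le\nu\|E\|_F$. This proves (11). $\square$

### 5.3. The lower bound.

**Proof of Theorem 2.** The assumption implies $\log2\le c\sqrt r$. By choosing $c$ small, we may therefore assume that $r$ exceeds any given absolute constant. Let $D$ be the largest even integer with $D\le\sqrt r/5$. Then $D\ge\max\{12,\sqrt r/10\}$, $s\ge D$ and $\mu\ge1$. If $c\le(c_0/120)^2$, then

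$$\frac{12\log s}{c_0D}\le\frac{120}{c_0}\cdot\frac{\log s}{\sqrt r}\le\Big(\frac{\log s}{\sqrt r}\Big)^{1/2}.$$

Hence, (5) holds with $m:=\lceil4\mu\rceil\le5\mu$.

Take $F$ and $T$ from Proposition 2 and let $H:=1-3F^2$, where the square is element-wise. Where $F=0$, we have $H=1\le T$. Elsewhere, $H\le-2\le T$. Moreover,

$$2\operatorname{rank}(H)+2\le2(2D+1)^2+4\le9D^2\le r/2 .$$

Every $E\ge H$ satisfies $E\ge1$ wherever $F=0$. Proposition 1, applied to the normalized matrices of $H$ and $T$, thus gives for large $t$

$$\delta_r(N_t)\le2,\qquad d_r(N_t)\le8/r,\qquad p_s(N_t)\ge1/(C\mu).$$

Decreasing $c$ if necessary yields $p_s(N_t)\ge8c/\mu$. In particular, $\operatorname{rank}(N_t)>s>r$ and $\Gamma(r,s)\ge cr/\mu$. Finally, $\mu\le c\sqrt r/\log(1/c)\le c\sqrt r$. $\square$

**Proof of Corollary 1.** For large $r$, we have $\log s\le A\log r\le r^{1/4}\le c\sqrt r$, and thus $\mu\le4A$. Both lower bounds follow from Theorem 2. The first upper bound is Theorem 1 i. The second follows from the first inequality in (3) with $M=N$, since $\|T\|_F\le\delta$. $\square$

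## 6. Discussion and future developments.

We have determined the order of the worst-case loss in rounding the $r*$ relaxation to a non-negative matrix of any polynomial rank $s>r$. The lower bound concerns the existence of approximations, so it holds for every rounding method, regardless of its running time. Within this range, the single rank-one correction of Subsection 3.1 is worst-case optimal up to a constant.

The matrices in Theorem 2 are extremely large and badly conditioned. They rule out guarantees that depend only on $r$ and $s$, and they do not conflict with the good numerical behavior reported in [8].

Two quantitative questions remain open. For super-polynomial $s$ in the range of Theorem 2, our upper and lower bounds differ by a factor of order $\mu$. Furthermore, the logarithm of the least rank with $\Gamma(r,s)\le9$ is only located between the orders $\sqrt r$ and $r\log r$. The square root enters our construction when $F$ is squared in Subsection 5.3.

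## Appendix A.

### A.1. Two standard inequalities.

We write $e(\theta):=\exp(2\pi i\theta)$.

**Proposition A.1** (large sieve [12]). *Let $\alpha_1,\dots,\alpha_k\in\mathbb R$ have pairwise distances at least $\Delta\in(0,1]$ modulo one. If $y$ ranges over $w$ consecutive integers and $g_y\in\mathbb C$, then*

$$\sum_{i}\Big|\sum_yg_ye(\alpha_iy)\Big|^2\le(w+\Delta^{-1})\sum_y|g_y|^2 .$$

**Proposition A.2.** *Two subsets of $\{\pm1\}^L$ of density at least $\beta$ have Hamming distance at most $\sqrt{2L\log(1/\beta)}$.*

Indeed, by the bounded differences inequality [11], the distance of a uniform point from the first set exceeds its mean by $u$ or more with probability at most $\exp(-2u^2/L)$. The same holds for the lower tail. Apply the lower tail to the first set and the upper tail to the second.

### A.2. Proof of Lemma 2.

Enclose the points in an $r$-dimensional simplex and draw $k$ functions independently. Let $k':=k+r+1$. The zero sets of the non-constant functions divide the simplex into at most $(k+1)^r$ closed polytopes, each with at most $k'$ facets.

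Each polytope is covered by at most $(k')^r$ simplices spanned by its vertices. This follows by induction on the dimension, joining one vertex to the simplices that cover the facets not containing it. We obtain at most $(k')^{2r}$ simplices, none of which is cut by a sampled function.

Each of these simplices is determined by a list of $r(r+1)$ indices of sampled or bounding hyperplanes, $r$ for each vertex. Fix such a list and condition on the samples occurring in it. If it determines a simplex that is cut with probability more than $r^{-2}$, then all other samples fail to cut it with probability at most $\exp(-(k-2r^2)/r^2)$. There are at most $(k')^{2r^2}$ lists. For $k=Cr^5$ with a large integer $C$, the union bound is less than one, so some sample gives the desired cover. $\square$

### A.3. A single coordinate.

For $|\theta|\le\frac12$, consider the kernel $K_\theta(x,y):=e(\theta xy)$ on $\mathcal I$, which has $\|K_\theta\|_F=1$. Let

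$$\lambda(\theta):=\|K_\theta\|_1^2,\qquad t:=w^2|\theta|,\qquad\kappa(\theta):=\mathbb E\,e(\theta xy),$$

where $x,y\in\mathcal I$ are independent and uniform. By symmetry, $\kappa$ is real, and

$$\kappa(\theta)\ge1-2\pi^2\theta^2n^4\ge1-\tfrac32t^2. \tag{12}$$

Integrals in $\theta$ are over $[-\frac12,\frac12]$ unless stated otherwise. The following estimates are of a kind that is standard in the circle method.

**Lemma A.1.** *There are absolute constants $c_0\in(0,1)$ and $n_0$ such that for $n\ge n_0$:*

*i. If $R>0$ and $\lambda(\theta)\ge20/R$, then $|\theta-j/k|\le R/(kw^2)$ for some coprime integers $j,k$ with $1\le k\le R$.*

*ii. $\int\lambda^3\,d\theta\le2400/w^2$.*

*iii. $c_0\min\{1,t^2\}\le1-\lambda(\theta)\le3t^2$.*

**Proof.** i. By Dirichlet's approximation theorem, $\theta=j/k+\eta$ with coprime $j,k$, $1\le k\le2w$ and $|\eta|\le1/(2kw)$. Let

$$\rho:=k\max\{1,w^2|\eta|\}\le2w .$$

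Call distinct $x,x'\in\mathcal I$ *close* if $\theta(x-x')$ has distance less than $1/(4w)$ from $\mathbb Z$. We always have $|\eta(x-x')|<1/(2k)$. If $k$ does not divide $x-x'$, the distance is therefore at least $1/(2k)\ge1/(4w)$. Thus, close points satisfy $k\mid x-x'$ and $|\eta(x-x')|<1/(4w)$, which implies $|x-x'|/k\le w/\rho$.

Every point is hence close to at most $2w/\rho$ others. A greedy partition splits $\mathcal I$ into at most $1+2w/\rho\le4w/\rho$ classes without close pairs. By Proposition A.1, the rows of the matrix $K_\theta/w$ in one class have squared spectral norm at most $5/w$. Summing over the classes gives $\lambda\le20/\rho$. Hence $\rho\le R$, which proves i.

ii. Let $0<u\le1$ and $R:=20/u$. By i., working modulo one, the set where $\lambda\ge u$ has measure at most

$$\sum_{k\le R}k\cdot\frac{2R}{kw^2}\le\frac{800}{u^2w^2}.$$

Multiply by $3u^2$ and integrate over $u\in(0,1]$.

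iii. The upper bound follows from $\lambda\ge\kappa^2\ge2\kappa-1$ and (12). For the lower bound, let $\xi$ and $\zeta$ be independent copies of the difference of two independent uniform elements of $\mathcal I$. Then

$$\lambda^2\le\sum_i\sigma_i^4(K_\theta)=\mathbb E\cos(2\pi\theta\xi\zeta)=:g(\theta).$$

If $t\le\frac12$, we use that $1-\cos(2\pi u)\ge8u^2$ for $|u|\le\frac12$, and that $\mathbb E\xi^2=(w^2-1)/6$. This gives $1-g\ge t^2/6$ and thus $1-\lambda\ge t^2/12$.

It remains to show that $\lambda$ is bounded away from one for $t>\frac12$ and large $n$. Otherwise, there is a sequence with $n\to\infty$, $t>\frac12$ and $g(\theta)\ge\lambda(\theta)^2\to1$. By i. with $R=40$, we may pass to a subsequence on which $\theta=j/k+\tau_n/w^2$, with fixed coprime $j,k$ and $\tau_n\to\tau$.

The pair $(x\bmod k,\,x/w)$ converges in distribution to the uniform distribution on $(\mathbb Z/k\mathbb Z)\times[-\frac12,\frac12]$. Therefore,

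$$g(\theta)\to\frac1k\,\mathbb E\cos(2\pi\tau\bar\xi\bar\zeta),$$

where $\bar\xi$ and $\bar\zeta$ are independent with the triangular density on $[-1,1]$. The limit equals one only if $k=1$ and $\tau=0$. But $k=1$ forces $j=0$, so that $|\tau_n|=t>\frac12$. This is a contradiction. $\square$

### A.4. Proofs of Lemmas 3 and 4.

Fourier inversion gives

$$\Lambda_z=\frac1{\pi_0}\int e(-\theta z)K_\theta^{\otimes D}\,d\theta,\qquad\pi_z=\int e(-\theta z)\kappa(\theta)^D\,d\theta. \tag{13}$$

Since $D$ is even, $\kappa^D\ge0$. By (12), $\kappa^D\ge(1-\frac3{2D})^D\ge\frac15$ for $t\le D^{-1/2}$. Hence,

$$\pi_z\le\pi_0,\qquad 1/\pi_0\le3\sqrt D\,w^2. \tag{14}$$

**Proof of Lemma 3.** If $\lambda(\theta)\ge20/R$, take $j/k$ from Lemma A.1 i. Since $k$ divides $z$,

$$|1-e(\theta z)|\le2\pi|z|R/w^2\le2\pi/R .$$

Otherwise, $|1-e(\theta z)|\,\lambda\le40/R$. In both cases,

$$|1-e(\theta z)|\,\|K_\theta^{\otimes D}\|_1=|1-e(\theta z)|\,\lambda^{D/2}\le40\lambda^3/R .$$

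The claim follows from (13), (14) and Lemma A.1 ii. $\square$

**Proof of Lemma 4.** Let

$$t_0:=\Big(\frac{4m}{c_0D}\Big)^{1/2},\qquad t_1:=\Big(\frac{4\log s}{c_0D}\Big)^{1/2}.$$

By (5), $(3t_1^2)^m\le s^{-2}$ and in particular $t_1<1$. Let $n\ge n_0$ be so large that $\theta_0:=t_0/w^2\le\frac12$. We split the integral for $\Lambda_0$ in (13) into three parts.

*Case 1: $t\le t_0$.* This part is the kernel $\Phi(\langle x,y\rangle)/\pi_0$, where $\Phi(z):=\int_{-\theta_0}^{\theta_0}e(\theta z)\,d\theta$. By (14) and Parseval's identity, its squared Frobenius norm is

$$\frac1{\pi_0^2}\sum_z\pi_z|\Phi(z)|^2\le\frac{2\theta_0}{\pi_0}\le6\sqrt D\,t_0\le C\sqrt m .$$

Its contribution to $\|\Lambda_0\|_s$ is thus at most $Cm^{1/4}$.

*Case 2: $t_0<t\le t_1$.* The squared singular values of $K_\theta$ form a probability distribution on an alphabet whose first letter has probability $\lambda$. Those of $K_\theta^{\otimes D}$ are the probabilities of words of $D$ independent letters. Let $U$ count the positions that hold a letter other than the first. A word with $U>m$ has probability at most $(1-\lambda)^m$, and so

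$$\|K_\theta^{\otimes D}\|_s^2\le\Pr(U\le m)+s(1-\lambda)^m .$$

By Lemma A.1 iii., the second term is at most $1/s\le1/D$, and

$$\Pr(U\le m)\le2^m\,\mathbb E\,2^{-U}\le\exp(m-c_0Dt^2/2)\le\exp(-c_0Dt^2/4).$$

By (14), the contribution of this case is at most

$$6\sqrt D\int_0^1\big(\exp(-c_0Dt^2/8)+D^{-1/2}\big)\,dt\le C .$$

*Case 3: $t>\max\{t_0,t_1\}$.* Here $\lambda\le1-c_0t_1^2$. Since $D/2-3\ge D/4$,

$$\|K_\theta^{\otimes D}\|_s\le\sqrt s\,\lambda^{D/2}\le\sqrt s\,\exp(-c_0t_1^2D/4)\,\lambda^3=\lambda^3/\sqrt s .$$

By (14) and Lemma A.1 ii., the contribution is at most $C\sqrt{D/s}\le C$.

Adding the three contributions proves the lemma. $\square$
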